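\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nE}[1]{\|#1\|_{\mathbb{E}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\soft}{\operatorname{soft}}

\begin{document}
\title{Deep Learning for Inverse Problems:\\ The Depth That Spectral Regularization Requires}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Depth That Spectral Regularization Requires}
\institute{}
\maketitle

\begin{abstract}
Generalization bounds and stability certificates for learned reconstruction rest on the product of the spectral norms of the weight matrices. They are useful only if a network with a small product can solve the inverse problem. We determine when this is possible for compressed sensing. Consider recovering $k$-sparse vectors in $\R^n$ to a fixed accuracy from $m$ measurements, where $k\ge n^{7/8}$. For the standard sensing matrices, the smallest product attainable with $d$ hidden layers is $\Theta(1+\sqrt{n/(md)})$ for monotone activations and $\Theta(1+\sqrt{n/m}/d)$ for general $1$-Lipschitz activations. The lower bounds are unconditional, and hold at every width and for every normalized sensing matrix. ReLU and MaxMin networks of polynomial size attain them, even with orthonormal hidden weights. A dimension-free product therefore takes depth $\Theta(n/m)$ with ReLU and $\Theta(\sqrt{n/m})$ with MaxMin, and no coordinatewise activation improves on MaxMin. For every sparsity level, we also construct networks with error $\varepsilon$ and product $O(\sqrt{\log(1/\varepsilon)})$ that use the optimal order of measurements and are learnable from polynomially many samples.
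\end{abstract}

\section{Introduction}

Deep networks now compete with sparsity-driven methods throughout computational imaging. Unlike those methods, they come with few guarantees, and they can react strongly to small changes in the data \cite{gottschling}. A common remedy is to control the spectral norms of their weight matrices \cite{cisse,miyato}. The product $\Pi$ of these norms bounds the Lipschitz constant, is cheap to compute, and appears in many generalization bounds \cite{bartlett,sokolic}.

Amjad, Lyu and Rodrigues \cite{amjad} brought this approach to inverse problems. In their generalization bound, the noise level and the resolution of a cover of the signal set are multiplied by $1+\Pi$. They derived from it a regularizer that pushes the weights towards orthogonality, and found that it outperforms weight decay.

This leaves open whether an accurate network with small $\Pi$ can have reasonable size and depth. The question is already nontrivial for compressed sensing. The inverse map on sparse vectors has Lipschitz constant close to $1$, but a sensing matrix with unit columns has norm at least $\sqrt{n/m}$, and the usual algorithms multiply by its transpose. We show that depth is the resource that closes this gap, and we find the exact rate at which it does so. Our contributions are the following.
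\begin{itemize}
\item \textbf{Depth Bounds at Every Width.} On random sparse signals, a spectrally bounded network that is too shallow is essentially no better than a linear estimator. This holds for every forward matrix, dictionary and width (Theorems \ref{thm:gain} and \ref{thm:lower}).
\item \textbf{Optimal Regularized Networks.} Explicit networks match these bounds at every depth (Theorem \ref{thm:upper}). For $k\ge n^{7/8}$ and standard sensing matrices, the least possible product is of order
\begin{equation*}
1+\sqrt{\frac{n}{md}}\quad\text{(monotone activations)},\qquad
1+\frac1d\sqrt{\frac nm}\quad\text{(all activations)}.
\end{equation*}
At every sparsity level, error $\varepsilon$ is attainable with $\Pi=O(\sqrt{\log(1/\varepsilon)})$ and polynomial size (Theorem \ref{thm:accurate}).
\item \textbf{Consequences for Learning.} Spectrally constrained training learns a stable decoder for signals that are sparse in an unknown basis from polynomially many samples. The corresponding product of Frobenius norms, which weight decay controls, must be $\Omega(\sqrt{nm})$ at every depth.
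\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:setup} describes the model. Section \ref{sec:lower} gives the lower bounds and Section \ref{sec:upper} the matching networks. Section \ref{sec:cons} compares regularizers, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\emph{Notation.} We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. The functions $a_+=\max(a,0)$ and $\soft_\lambda(a)=(a-\lambda)_+-(-a-\lambda)_+$ act on vectors coordinatewise. The letters $c,C,C_0,\dots$ denote positive absolute constants.

\section{Related Work}\label{sec:related}

Anil, Lucas and Grosse \cite{anil} observed that monotone activations lose gradient norm under spectral constraints, and proposed sorting activations such as MaxMin. Prach and Lampert \cite{prach} proposed an N-shaped activation. Goujon \cite{goujon} and Murari, Furuya and Sch\"onlieb \cite{murari} recently proved that spectrally constrained networks approximate every $1$-Lipschitz map on compact sets. Depth requirements for approximation by such networks are studied in \cite{depth}, and for the $\ell_\infty$ norm in \cite{zhang}. Cohen, DeVore, Petrova and Wojtaszczyk \cite{cohen} obtained Lipschitz decoders for compressed sensing from Kirszbraun's theorem. Combined with universality, this gives accurate networks with $\Pi=O(1)$, but gives no polynomial bound on their size or depth.

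A second line of work unrolls iterative thresholding \cite{daubechies} into networks \cite{gregor,chen}. Colbrook, Antun and Hansen \cite{colbrook} unroll a restarted primal-dual method and obtain exponential convergence and robustness to noise, without a dimension-free bound on $\Pi$. Bamberger, Heckel and Krahmer \cite{bamberger} show that scale-invariant sparse recovery by ReLU networks is impossible with one hidden layer and possible with two, when width and norms are unrestricted. To our knowledge, no depth lower bound growing with the undersampling ratio was known for sparse recovery at unrestricted width.

Several of our tools are borrowed. The constructions use iterative thresholding, Peaceman--Rachford splitting \cite{lions}, and restarts as in \cite{colbrook}. What we add is a scaling under which the layers are contractions, together with a short-time version that works at every depth. The lower bound replaces each neuron by a better-behaved one, in the spirit of Razborov's approximation method \cite{razborov}. It then tracks a progress measure, as in the hybrid argument for quantum search \cite{bbbv}. The quadratic gap between our two classes of activations parallels the gap between quantum queries and the ``bomb'' queries of Lin and Lin \cite{lin}.

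\section{Problem Setup}\label{sec:setup}

We observe $y=Ax$, possibly with additive noise, where $A\in\R^{m\times n}$. Let $\Sigma_k$ be the set of $x\in\R^n$ with $|x|\le1$ and at most $k$ nonzero entries. The size of the forward map on sparse vectors is
\[
L_s(A)=\max_{x\in\Sigma_s}|Ax|,\qquad 1\le s\le n .
\]
The restricted isometry constant $\delta_{s}(A)$ is the least $\delta$ such that $\big||Ax|^2-|x|^2\big|\le\delta|x|^2$ on $\Sigma_s$. A map $\Xi$ \emph{recovers $\Sigma_k$ to accuracy $\varepsilon$} if $|\Xi(Ax)-x|\le\varepsilon$ for every $x\in\Sigma_k$.

\begin{definition}
A \emph{network of depth} $d\ge1$ is a map
\[
\Xi(y)=W_{d+1}h_d+b_{d+1},\qquad h_\ell=\phi_\ell(W_\ell h_{\ell-1}+b_\ell),\qquad h_0=y,
\]
where $\phi_\ell$ applies a $1$-Lipschitz function to each coordinate. These functions may differ between neurons, and the widths are arbitrary. The \emph{spectral product} is $\Pi(\Xi)=\prod_{\ell=1}^{d+1}\|W_\ell\|$. The network is \emph{monotone} if all its activations are nondecreasing.
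\end{definition}

Monotonicity places no restriction on the signs of the weights. We treat the two classes together by setting
\[
\gamma=\tfrac12\ \text{ for monotone networks},\qquad \gamma=1\ \text{ for general networks}.
\]
Monotone networks allow ReLU, sigmoids, soft thresholding, and identity neurons that carry the input forward. General networks also include MaxMin networks. Indeed, MaxMin sorts a pair of coordinates, and after a rotation by $45^\circ$ it becomes $(a,b)\mapsto(a,|b|)$. Convolutional layers are included as linear maps.

A network that recovers $\Sigma_k$ to accuracy $\varepsilon$ satisfies
\begin{equation}\label{eq:stable}
|\Xi(Ax+e)-x|\le\varepsilon+\Pi(\Xi)\,|e|\qquad(x\in\Sigma_k,\ e\in\R^m).
\end{equation}
It therefore suffices to construct networks for noiseless data.

\section{Depth Bounds}\label{sec:lower}

Our basic bound concerns the expected loss. Let $x\in\{0,1\}^n$ have independent entries with mean $\kappa\in(0,1)$ and variance $\sigma^2=\kappa(1-\kappa)$. The signal to be estimated is $\Psi x$, where $\Psi$ is any matrix with $n$ columns. For example, $\Psi$ may be a dictionary and $A$ its product with a forward operator. Put
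\[
\err(\Xi)=\frac{(\E|\Xi(Ax)-\Psi x|^2)^{1/2}}{\sigma\sqrt n},
\]
and let $\err_{\rm lin}$ be the least error of an affine map. For $\Psi=I$ we have $\err_{\rm lin}^2\ge1-m/n$.

\begin{theorem}[Gain over Linear Estimation]\label{thm:gain}
For all $A$ and $\Psi$, every integer $1\le s\le n$, and every network $\Xi$ of depth $d$,
\[
\err(\Xi)\ \ge\ \err_{\rm lin}-L_s(A)\,\Pi(\Xi)\left(2d^{\gamma}\sqrt{\frac mn}+\frac{7d}{(\sigma^2s)^{1/6}}\right).
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The last term vanishes as $s\to\infty$ with $\kappa$ and $d$ fixed. Additive noise independent of $x$ only shifts the first bias, so the same lower bound holds for noisy data.

The idea of the proof is as follows. To beat a linear estimator, a network must respond to directions in the null space of $A$. If finite differences obeyed the chain rule, the discrete gradient of every neuron would stay in the row space of $A$. After a small modification of the network, the chain rule fails appreciably in only $s$ coordinates per neuron. Each layer can then move an amplitude of order $\sqrt{m/n}$ out of the row space. A monotone activation makes these amounts add coherently only by discarding part of the row-space signal, which limits the total to order $\sqrt{dm/n}$.

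We next specialize to uniform recovery.

\begin{theorem}[Depth Bound for Sparse Recovery]\label{thm:lower}
Let $k\le\min(m,n)$ and $n_0=\min(n,\lfloor k^{8/7}\rfloor)$. Let $A$ be any matrix with $L_k(A)\le2$. Every network of depth $d$ that recovers $\Sigma_k$ to accuracy $1/4$ satisfies
\[
\Pi(\Xi)\ge c\left(1+d^{-\gamma}\sqrt{n_0/m}\right).
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The assumption on $A$ only fixes the scale of the measurements, as does the Lipschitz assumption on the forward map in \cite{amjad}. Thus the bound cannot be avoided by widening the network, learning its activations, or learning the sensing matrix.

\section{Optimal Spectrally Regularized Networks}\label{sec:upper}

\subsection{Networks of Prescribed Depth}

ReLU and MaxMin attain the two lower bounds. They do so even when the hidden weights satisfy exactly the orthogonality constraint proposed in \cite{amjad}.

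\begin{theorem}[Matching Networks]\label{thm:upper}
Suppose that $\delta_{2k}(A)\le\delta$, where $0<\delta\le1/20$. For every $d\ge1$ there are a ReLU network ($\gamma=1/2$) and a MaxMin network ($\gamma=1$), of depth $d$ and width $O(m+n)$, that recover $\Sigma_k$ to accuracy $5\delta$ and satisfy
\[
\Pi(\Xi)\le3\max\left(\delta^{-1},\ d^{-\gamma}\|A\|\right).
\]
With width $O(d(m+n))$ one can also ensure $W_\ell^TW_\ell=I$ for all $\ell\le d$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Taking $\delta=1/20$ and using Theorem \ref{thm:lower} gives our main result.

\begin{corollary}[Depth--Stability Law]\label{cor:law}
Let $n^{7/8}\le k\le m\le n$, and suppose that $\delta_{2k}(A)\le1/20$ and $\|A\|\le3\sqrt{n/m}$. Among networks of depth $d$ and any width that recover $\Sigma_k$ to accuracy $1/4$, the infimum of $\Pi$ is, up to absolute constant factors,
\begin{align*}
&1+\sqrt{n/(md)}&&\text{for ReLU networks, and for all monotone networks;}\\
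&1+\sqrt{n/m}\,/\,d&&\text{for MaxMin networks, and for all networks.}
\end{align*}
\end{corollary}

The assumptions on $A$ hold with high probability for independent $N(0,1/m)$ entries when $m\ge Ck\log(\mathrm{e}n/k)$. They also hold for rescaled, randomly subsampled Hadamard matrices with a polylogarithmic factor more measurements \cite{foucart}.

In particular, a product bounded by a sufficiently large constant requires, and is attained at, depth $\Theta(n/m)$ for ReLU and $\Theta(\sqrt{n/m})$ for MaxMin. Both architectures are universal, but on this problem their depths differ quadratically.

\subsection{Networks of Prescribed Accuracy}

In Theorem \ref{thm:upper}, higher accuracy requires a smaller isometry constant and hence more measurements. The next result removes this dependence.

\begin{theorem}[Accurate Recovery]\label{thm:accurate}
Suppose that $\delta_{2k}(A)\le1/2$ and $0<\varepsilon\le1/2$. In each of the two classes there is a network of width at most $m+2n$ that recovers $\Sigma_k$ to accuracy $\varepsilon$, with
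\[
\Pi(\Xi)\le C\sqrt{\log(1/\varepsilon)},\qquad d\le C\|A\|^{1/\gamma}\log(1/\varepsilon).
\]
Besides identity neurons, the monotone network uses soft thresholds, and the general network uses the N-shaped functions $a\mapsto2\soft_\lambda(a)-a$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The monotone network is iterative soft thresholding with the classical step size, averaged and restarted. In the setting of Corollary \ref{cor:law} and at fixed accuracy, its depth is optimal. A learned monotone network can improve on that depth by an unbounded factor only if its spectral product is unbounded.

\section{Consequences for Regularization}\label{sec:cons}

\subsection{Spectral Norm Regularization}

The bound of \cite{amjad} contains a covering number of the signal set, which is exponential in $k$. Because the networks of Theorem \ref{thm:accurate} are small, we can cover the weights instead, by a standard argument (see, e.g., \cite{long}).

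Fix $A$ with $m\le n$, and fix $k$ and $\varepsilon$. Let $\mathcal H$ consist of the bias-free networks with the layer sizes and activations of either construction in Theorem \ref{thm:accurate}, subject to $\|W_1\|\le\Pi_0$ and $\|W_\ell\|\le1$ for $\ell>1$. Here $\Pi_0=C\sqrt{\log(1/\varepsilon)}\ge1$ is the bound in that theorem.

\begin{corollary}[Polynomial Sample Complexity]\label{cor:learn}
Let $\Psi$ be an unknown orthogonal matrix with $\delta_{2k}(A\Psi)\le1/2$. Let $(x,y)$ have any distribution with $x\in\Psi\Sigma_k$ and $|y-Ax|\le\eta\le1$. With probability at least $1-\zeta$, a minimizer $\widehat\Xi\in\mathcal H$ of the average of $|\Xi(y)-x|$ over $M$ independent samples satisfies
\[
\E|\widehat\Xi(y)-x|\le\varepsilon+\Pi_0\eta+C\Pi_0\sqrt{\frac{dn^2\log(2dM)+\log(1/\zeta)}{M}} .
\]
\end{corollary}
\begin{proof}See Appendix.\end{proof}

\subsection{Weight Decay and Jacobian Regularization}

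The bound of \cite{amjad} has two other forms, in which $\Pi$ is replaced by a product of Frobenius norms or of layer Jacobian norms. No amount of depth makes the first of these small.

\begin{proposition}\label{prop:frob}
In the setting of Theorem \ref{thm:gain} with $\Psi=I$, every network satisfies $\err(\Xi)\ge1-n^{-1}\|A\|\prod_\ell\|W_\ell\|_F$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

When $\|A\|\le3\sqrt{n/m}$, an error of at most $1/2$ thus forces $\prod_\ell\|W_\ell\|_F\ge\sqrt{nm}/6$.

Jacobians evaluated on the data can be small already at depth one. The proof of Theorem \ref{thm:upper} shows that the ReLU network $y\mapsto\soft_\lambda(A^Ty)$, with $\lambda=\delta/\sqrt k$, is accurate and has at most $2k$ active neurons on $A\Sigma_k$. Its two layer Jacobians there, where defined, have norms at most $\sqrt{1+\delta}$ and $\sqrt2$. These local norms do not, however, certify the global inequality \eqref{eq:stable}.

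\section{Conclusions}\label{sec:concl}

Spectrally regularized networks of polynomial size solve compressed sensing with the optimal order of measurements. The price of the regularization is depth, and width cannot replace it. At fixed accuracy and for $k\ge n^{7/8}$, we have determined this price up to constants.

For smaller $k$ our upper and lower bounds do not match, and we have not optimized the exponent $7/8$. We do not know whether the factor $\sqrt{\log(1/\varepsilon)}$ can be removed at polynomial size. Finally, Corollary \ref{cor:learn} bounds the number of samples, and says nothing about the time needed to minimize the empirical loss.

\section*{Appendix}

\subsection*{An Approximate Chain Rule}

We use the Fourier expansion on the biased cube \cite{odonnell}. For a scalar, vector or matrix function $F$ on $\{0,1\}^n$, let $\nE{F}^2$ be the expected sum of the squares of its entries. Put $\chi_i=(x_i-\kappa)/\sigma$. The products $\chi_U=\prod_{i\in U}\chi_i$ form an orthonormal basis. Define
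\[
D_if=\sigma\,(f|_{x_i=1}-f|_{x_i=0}),\qquad \nabla f=(D_1f,\dots,D_nf).
\]
Then $D_i\chi_U=\chi_{U\setminus\{i\}}$ if $i\in U$, and $D_i\chi_U=0$ otherwise. For real $K\ge1$, let $f^{\le K}$ be the part of $f$ of degree at most $K$. Expanding in the basis gives
\begin{equation}\label{eq:fourier}
\E[\chi_if]=\E D_if,\quad \nabla(f^{\le K})=(\nabla f)^{\le K-1},\quad \nE{f-f^{\le K}}\le\frac{\nE{\nabla f}}{\sqrt K}.
\end{equation}
If $p$ has degree at most $K$ and $g=|\nabla p|$, the reverse triangle inequality gives
\begin{equation}\label{eq:hess}
\nE{\nabla g}^2\le\sum_{i,j}\E(D_iD_jp)^2\le K\,\nE{\nabla p}^2 .
\end{equation}

\begin{lemma}\label{lem:chain}
Suppose that $\omega=(\sigma^2s)^{-1/6}\le1$. Let $p$ have degree at most $\omega^{-2}$, and let $\phi:\R\to\R$ be $1$-Lipschitz. There is a function $h$ such that
\[
\nE{h-\phi(p)}\le\tfrac\omega2\nE{\nabla p},\qquad \nabla h=\Theta\nabla p+\rho,\qquad \nE{\rho}\le\omega\nE{\nabla p}.
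\]
At each point $x$, the matrix $\Theta$ is diagonal, and its diagonal entries equal a common number $\theta$ outside a set $S$ of $s$ indices. Both $\theta$ and $S$ may depend on $x$. The diagonal entries and $\theta$ lie in $[-1,1]$, and they lie in $[0,1]$ if $\phi$ is nondecreasing.
\end{lemma}

\begin{proof}
For $\tau\ge0$ let $\psi(a,\tau)=\frac12\int_{-1}^1\phi(a+\tau t)\,dt$. This function is $\frac12$-Lipschitz in $\tau$, and $\psi(a,0)=\phi(a)$. For $\tau>0$, its derivative
\[
\partial_a\psi(a,\tau)=\frac{\phi(a+\tau)-\phi(a-\tau)}{2\tau}
\]
is $\tau^{-1}$-Lipschitz in $a$. It lies in $[-1,1]$, and in $[0,1]$ if $\phi$ is nondecreasing. Set $g=|\nabla p|$ and $h=\psi(p,\omega^2g)$. Then $|h-\phi(p)|\le\omega^2g/2$, which gives the first claim.

Fix $x$ with $g(x)>0$, and let $x^i$ be $x$ with its $i$th entry flipped. Put $\theta=\partial_a\psi(p(x),\omega^2g(x))$. Let $\theta_i$ be the average of $\partial_a\psi(\cdot,\omega^2g(x))$ on the segment from $p(x)$ to $p(x^i)$. This segment has length $|D_ip|/\sigma$. Changing the two arguments of $\psi$ one at a time, we obtain
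\[
|D_ih-\theta_iD_ip|\le\frac{\omega^2}{2}|D_ig|,\qquad
|\theta_i-\theta|\le\frac{|D_ip|}{2\sigma\omega^2g}.
\]
Let $S$ index the $s$ largest values of $|D_ip|$. Outside $S$ we have $|D_ip|\le g/\sqrt s$. Since $\sigma\sqrt s=\omega^{-3}$, it follows that $|\theta_i-\theta|\le\omega/2$ there. Set $\Theta_{ii}=\theta_i$ on $S$ and $\Theta_{ii}=\theta$ elsewhere. Then $\rho=\nabla h-\Theta\nabla p$ satisfies
\[
|\rho|\le\tfrac{\omega}{2}\,g+\tfrac{\omega^2}{2}|\nabla g|.
\]
If $g(x)=0$, then $p(x^i)=p(x)$ for all $i$, and this inequality holds with $\Theta=0$ and $\theta=0$. Now apply \eqref{eq:hess} with $K=\omega^{-2}$.\qed
\end{proof}

\subsection*{Proof of Theorem \ref{thm:gain}}

\emph{Step 1: normalization.} Put $\xi=\chi/\sqrt n=(x-\E x)/(\sigma\sqrt n)$. We may take the input to be $A\xi$ and the target to be $\Psi\xi$. This changes two biases and multiplies $W_1$ and $W_{d+1}$ by reciprocal factors. Writing $f=\Xi(A\xi)$, we then have $\err(\Xi)=\nE{f-\Psi\xi}$.

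Let $P=L_s(A)\Pi(\Xi)$. If $P=0$, then $f$ is constant and the claim is clear. Otherwise divide $A$ by $L_s(A)$ and multiply $W_1$ by the same number. Both classes of activations are closed under $\phi\mapsto\phi(t\,\cdot)/t$ for $t>0$, so all scale factors can be moved to the last layer. We may therefore assume
\[
L_s(A)=1,\qquad \|W_\ell\|=1\quad(\ell\le d),\qquad\|W_{d+1}\|=P.
\]
In particular $\|A\|_F^2\le n$.

Let $Q$ be the orthogonal projection onto $\ker A$, and put $Z=\Psi Q/\sqrt n$. The vector $Q\xi$ is uncorrelated with $A\xi$, while $(I-Q)\xi$ is a linear function of $A\xi$. Hence $\err_{\rm lin}=\nE{Z\chi}=\|Z\|_F$. Also $\E\langle Z\chi,\Psi\xi\rangle=\|Z\|_F^2$. By Cauchy--Schwarz it suffices to prove, with $\nu=m/n$ and $\omega=(\sigma^2s)^{-1/6}$, that
\begin{equation}\label{eq:goal}
\E\langle Z\chi,f\rangle\le\|Z\|_F\,P\,\big(2d^\gamma\sqrt\nu+7d\omega\big).
\end{equation}
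Since $\E\chi=0$ and $\nE{f-\Xi(0)}\le P\nE{A\xi}\le P$, this holds when $d\omega>1$. Assume from now on that $d\omega\le1$.

\emph{Step 2: a modified network.} Start with $\tilde h_0=A\xi$. Given $\tilde h_{\ell-1}$, put
\[
p_\ell=(W_\ell\tilde h_{\ell-1}+b_\ell)^{\le\omega^{-2}},
\]
and obtain $\tilde h_\ell$ by applying Lemma \ref{lem:chain} to each coordinate of $p_\ell$ and its activation. We have $\nE{\nabla\tilde h_0}\le1$ and
\[
\nE{\nabla p_\ell}\le\nE{\nabla\tilde h_{\ell-1}},\qquad
\nE{\nabla\tilde h_\ell}\le(1+\omega)\nE{\nabla p_\ell}.
\]
All these norms are therefore at most $(1+\omega)^d\le\mathrm e$. In each layer, truncation introduces an error of at most $\mathrm e\omega$ by \eqref{eq:fourier}, and the lemma an error of at most $\mathrm e\omega/2$. The original hidden layers are $1$-Lipschitz, so
\begin{equation}\label{eq:close}
\nE{\tilde h_d-h_d}\le\tfrac32\,\mathrm e\,d\omega .
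\end{equation}

\emph{Step 3: tracking the gradients.} For every neuron $j$ of the current layer we maintain a decomposition
\[
\nabla\tilde h_{\ell,j}=q_j+A^Tw_j,
\]
where $q_j$ and $w_j$ are functions on the cube with values in $\R^n$ and $\R^m$. Write $q$ and $w$ for the families over all $j$, and let $a_\ell$ be the value of $\nE q$ after layer $\ell$. Initially $q=0$, and $w_j$ is the $j$th unit vector divided by $\sqrt n$. Thus $a_0=0$ and $\nE w^2=\nu$.

To obtain a decomposition of $\nabla p_\ell$, apply $W_\ell$ to the neuron index of $q$ and $w$, and truncate both at degree $\omega^{-2}-1$. Neither norm increases. Keep the names $q,w$ for the results. For the activation, use the data of Lemma \ref{lem:chain}, suppress the neuron index, and define
\[
w'=\theta w,\qquad q'=\hat q+\rho,\qquad\hat q=\Theta q+(\Theta-\theta I)r .
\]
Here $r$ equals $A^Tw$ on $S$ and is zero elsewhere. Since $\Theta-\theta I$ vanishes outside $S$, we have $q'+A^Tw'=\Theta\nabla p+\rho$, as required. Moreover, $|r|\le|w|$ because $L_s(A)=1$.

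The norm of $w$ never increases, so $\nE r\le\nE w\le\sqrt\nu$. The remainders of a layer satisfy $\nE\rho\le\mathrm e\omega$. For general activations $|\hat q|\le|q|+2|r|$, and therefore
\begin{equation}\label{eq:general}
a_d\le2d\sqrt\nu+\mathrm e\,d\omega.
\end{equation}

\emph{Step 4: monotone activations.} For $i\in S$,
\[
\hat q_i=\Theta_{ii}\big(q_i+(1-\theta)r_i\big)+(1-\Theta_{ii})(-\theta r_i).
\]
This is a convex combination, so $\hat q_i^2\le(q_i+(1-\theta)r_i)^2+r_i^2$. The same inequality holds outside $S$, where $r_i=0$. Put $\beta_\ell=\nE{(1-\theta)w}$. Summing over coordinates and neurons and taking expectations gives
\[
a_\ell\le\sqrt{(a_{\ell-1}+\beta_\ell)^2+\nu}+\mathrm e\omega .
\]
For $X,Y\ge0$ we have $\sqrt{(X+Y)^2+\nu}\le X+\sqrt{Y^2+\nu}$. By induction,
\[
a_d\le\sum_{\ell=1}^d\beta_\ell+\sqrt{d\nu}+\mathrm e\,d\omega .
\]
For $\theta\in[0,1]$ we have $(1-\theta)^2\le1-\theta^2$, and hence $\beta_\ell^2\le\nE w^2-\nE{w'}^2$. The linear steps do not increase $\nE w$, so these decrements sum to at most $\nu$. Thus $\sum_\ell\beta_\ell\le\sqrt{d\nu}$. Together with \eqref{eq:general}, this proves in both classes that
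\begin{equation}\label{eq:ad}
a_d\le2d^\gamma\sqrt\nu+\mathrm e\,d\omega .
\end{equation}

\emph{Step 5: the output.} Let $\tilde f=W_{d+1}\tilde h_d+b_{d+1}$. Its gradients have the form $\nabla\tilde f_j=q_j+A^Tw_j$ with $\nE q\le Pa_d$. Each row $Z_j$ of $Z$ lies in $\ker A$. By \eqref{eq:fourier},
\[
\E\langle Z\chi,\tilde f\rangle=\sum_j\langle Z_j,\E\nabla\tilde f_j\rangle=\sum_j\langle Z_j,\E q_j\rangle\le\|Z\|_F\,Pa_d .
\]
By \eqref{eq:close}, replacing $\tilde f$ with $f$ adds at most $\frac32\mathrm e\,d\omega P\|Z\|_F$. Since $\frac52\mathrm e<7$, \eqref{eq:goal} follows from \eqref{eq:ad}.\qed

\subsection*{Proof of Theorem \ref{thm:lower}}

Keep only $n_0$ columns of $A$ and the corresponding outputs of $\Xi$. We may thus assume $n=n_0$, so that $k\ge n^{7/8}$ and $R:=n/m\le n^{1/8}$. Comparing the outputs for $x=0$ and for a coordinate vector gives $\Pi\ge1/4$. It remains to exclude $\Pi d^\gamma\le c\sqrt R$ for a small absolute constant $c$. That inequality would imply $R\ge1/(16c^2)$ and, for either value of $\gamma$, $\Pi d\le4c^2R$.

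Take $\kappa=k/(2n)$, $s=k$ and $\Psi=I$. Then $\sigma^2\ge k/(4n)$ and
\[
\sigma^2s\ge k^2/(4n)\ge R^6/4 .
\]
Apply Theorem \ref{thm:gain} to $y\mapsto\sqrt k\,\Xi(y/\sqrt k)$, which has the same product. Its error is at least $\sqrt{1-16c^2}-4c-71c^2$, which exceeds $0.9$ for small $c$. For $z=x/\sqrt k$ this says
\begin{equation}\label{eq:contr}
\nE{\Xi(Az)-z}\ge0.9\,\sigma\sqrt{n/k}\ge0.45 .
\end{equation}

By Chernoff's bound, $z\notin\Sigma_k$ has probability at most $\mathrm e^{-k/6}$. Also $\E|z|^4\le1$. Since $|\Xi(0)|\le1/4$, $\Pi\le\sqrt n$ and $\|A\|\le2\sqrt n$, we always have $|\Xi(Az)-z|\le1/4+(2n+1)|z|$. H\"older's inequality now gives
\[
\nE{\Xi(Az)-z}\le\tfrac14+(2n+1)\mathrm e^{-k/24}.
\]
For small $c$, the dimension $n\ge R$ is large. As $k\ge n^{7/8}$, this contradicts \eqref{eq:contr}.\qed

\subsection*{Two Linear Steps}

Both constructions use a linear map $(y,z)\mapsto(u,z')$, determined by a matrix $B$ and a step size $\alpha>0$ through
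\[
z'=z+\alpha B^T(y-Bu).
\]
In the \emph{explicit step}, $u=z$, and we require $\alpha\|B\|^2\le1$. In the \emph{midpoint step}, $u=(z+z')/2$, and $\alpha$ is unrestricted. The midpoint step is well defined because $I+\frac\alpha2B^TB$ is invertible.

\begin{lemma}\label{lem:step}
Both steps satisfy
\[
|z'|^2+\alpha|Bu|^2\le|z|^2+\alpha|y|^2,\qquad|u|^2\le|z|^2+\alpha|y|^2 .
\]
\end{lemma}
\begin{proof}
For the midpoint step, $|z'|^2-|z|^2=2\alpha\langle Bu,y-Bu\rangle$. The explicit step has the additional term $\alpha^2|B^T(y-Bu)|^2\le\alpha|y-Bu|^2$. In both cases,
\[
|z'|^2-|z|^2\le2\alpha\langle Bu,y-Bu\rangle+\alpha|y-Bu|^2=\alpha|y|^2-\alpha|Bu|^2 .
\]
The second claim follows because $u$ is a convex combination of $z$ and $z'$.\qed
\end{proof}

\subsection*{Proof of Theorem \ref{thm:upper}}

\emph{One thresholding step.} Let $x\in\Sigma_k$, $y=Ax$ and $\lambda=\delta/\sqrt k$. Put $g=(A^TA-I)x$. If $U$ contains the support of $x$ and has at most $2k$ elements, the restricted isometry property gives $|g_U|\le\delta$. Hence fewer than $k$ entries of $g$ exceed $\lambda$ in absolute value. Both $x$ and $\hat x=\soft_\lambda(x+g)$ are therefore supported in one such set $U$. It follows that
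\[
|\hat x-x|\le|g_U|+\lambda\sqrt{2k}\le(1+\sqrt2)\delta,\qquad|A\hat x|\le1.2 .
\]
Put $G=[I,-I]$, $B=AG$, $b=B^Ty$ and $v=(b-\lambda\mathbf 1)_+$. Then $Gv=\hat x$ and $|Bv|\le1.2$.

\emph{The iterations.} Set $T=\min(\delta^2,d^{2\gamma}/\|B\|^2)$ and $\alpha=T/d$. Let $(u_t,z'_t)$ be the image of $(y,z_t)$ under the linear step.
\begin{itemize}
\item For $\gamma=1/2$, use the explicit step, start at $z_0=0$, and obtain $z_{t+1}$ from $z'_t$ by the activation $a\mapsto(a-\alpha\lambda)_+$. Here $\alpha\|B\|^2\le1$.
\item For $\gamma=1$, use the midpoint step, start at $z_0=-\alpha b/2$, and use the activation $a\mapsto|a-\alpha\lambda/2|-\alpha\lambda/2$. Here $\alpha\|B\|^2\le d$, so $|z_0|^2\le T|y|^2/4$.
\end{itemize}
The output is $\Xi(y)=Gu_d/T$.

\emph{Spectral product.} Let hidden layer $t$ store $(\sqrt{\alpha(d+1-t)}\,y,\ z_t)$, using identity neurons for the first block. The linear map from $y$ to this vector at $t=0$ has norm at most $\sqrt{2T+T/4}=\frac32\sqrt T$. We absorb it into the first layer. By Lemma \ref{lem:step}, each subsequent linear step is a contraction in these coordinates, and so is the map from layer $d$ to $u_d$. Since $\|G\|=\sqrt2$ and $\|B\|=\sqrt2\|A\|$,
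\[
\Pi\le\frac{3}{\sqrt{2T}}\le3\max(\delta^{-1},d^{-\gamma}\|A\|).
\]

\emph{Accuracy.} Run a comparison iteration from the same $z_0$, but replace $y$ at step $t$ by $y+t\alpha Bv$. Its trajectory is
\begin{align*}
u^\circ_t&=t\alpha v,& z_t^\circ&=t\alpha v,& z_t'^\circ&=t\alpha v+\alpha b&&(\gamma=1/2),\\
u^\circ_t&=t\alpha v,& z_t^\circ&=t\alpha v-\alpha b/2,& z_t'^\circ&=t\alpha v+\alpha b/2&&(\gamma=1).
\end{align*}
The equations of the linear step hold by substitution. To check the activation, consider separately the coordinates with $b_i\le\lambda$, where $v_i=0$, and those with $b_i>\lambda$, where $v_i=b_i-\lambda$.

Apply Lemma \ref{lem:step} to the difference of the two trajectories. Since the activations are $1$-Lipschitz,
\[
|u_d-Tv|^2\le\alpha\sum_{t=0}^d(t\alpha|Bv|)^2\le T^3|Bv|^2 .
\]
Consequently $|\Xi(y)-x|\le1.2\sqrt{2T}+(1+\sqrt2)\delta\le5\delta$.

\emph{Form of the network.} All neuron values are bounded on $A\Sigma_k$. An identity neuron can thus be replaced by a ReLU or absolute-value neuron with a large bias, which the next layer subtracts. This changes no weights. An absolute-value neuron is implemented by the isometry $a\mapsto(a,-a)/\sqrt2$, followed by MaxMin and the transpose of that isometry. This does not increase any spectral norm.

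Finally, positive homogeneity lets us move all scale factors to the last layer, so that each hidden matrix $W$ is a contraction. Replace it by the isometry
\[
(h,o)\mapsto\big(Wh,\ (I-W^TW)^{1/2}h,\ o\big),
\]
where $o$ denotes the extra neurons created in earlier layers. Pad with a zero if an even width is needed. The extra neurons affect neither the original neurons nor the output.\qed

\subsection*{Proof of Theorem \ref{thm:accurate}}

We use the following consequence of the robust null space property \cite[Theorems 4.25 and 6.13]{foucart}. If $\delta_{2k}(A)\le1/2$, then for every $k$-sparse $x$ and every $v\in\R^n$,
\begin{equation}\label{eq:nsp}
|v-x|\le C_0\left(\frac{(|v|_1-|x|_1)_+}{\sqrt k}+|A(v-x)|\right).
\end{equation}

Take $B=A$ and $\Lambda=\max(1,\|A\|)$. Note that $\Lambda\le\sqrt2\|A\|$. For $\gamma=1/2$ use the explicit step with $\alpha=\Lambda^{-2}$. For $\gamma=1$ use the midpoint step with $\alpha=\Lambda^{-1}$. Let $N=\lceil T_0/\alpha\rceil$ and $T=N\alpha\in[T_0,T_0+1]$, where the absolute constant $T_0\ge1$ is chosen below.

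\emph{One stage halves the error.} Let $y=Ax$ with $x\in\Sigma_k$, and suppose that $|z_0-x|\le r$. Set $\lambda=r/\sqrt{Tk}$. For $t=0,\dots,N-1$, apply the linear step and then put
\begin{align*}
v_t&=\soft_{\alpha\lambda}(z'_t),&z_{t+1}&=v_t&&(\gamma=1/2),\\
v_t&=\soft_{\alpha\lambda/2}(z'_t),&z_{t+1}&=2v_t-z'_t&&(\gamma=1).
\end{align*}
Let $\bar u$ and $\bar v$ be the averages of the $u_t$ and of the $v_t$. The stage returns $\bar u$.

If $v=\soft_\tau(z')$, then $z'-v$ is a subgradient of $\tau|\cdot|_1$ at $v$. Therefore $\langle z'-v,v-x\rangle\ge\tau(|v|_1-|x|_1)$. Expanding the squares gives, in both cases,
\[
|z_{t+1}-x|^2\le|z'_t-x|^2-2\alpha\lambda(|v_t|_1-|x|_1).
\]
The linear step maps $(Ax,x)$ to $(x,x)$. Subtracting this solution and applying Lemma \ref{lem:step} gives $|z'_t-x|^2+\alpha|A(u_t-x)|^2\le|z_t-x|^2$. Sum over $t$ and use convexity. With $\Delta=(|\bar v|_1-|x|_1)/\sqrt k$, we obtain
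\begin{equation}\label{eq:stage}
|z_N-x|^2+T|A(\bar u-x)|^2+2r\sqrt T\,\Delta\le r^2 .
\end{equation}

Put $E=|\bar v-x|$ and $H=(r^2+2r\sqrt T E)^{1/2}$. Since $x$ is $k$-sparse, $\Delta\ge-E$. Thus \eqref{eq:stage} implies
\[
|z_N-x|\le H,\qquad|A(\bar u-x)|\le H/\sqrt T,\qquad\Delta\le H/\sqrt T .
\]
The difference $\bar v-\bar u$ telescopes. It equals $(z_N-z_0)/N$ for $\gamma=1/2$, and half of this for $\gamma=1$. As $N\ge T\Lambda$, both $|\bar v-\bar u|$ and $|A(\bar v-\bar u)|$ are at most $2H/T$. Now \eqref{eq:nsp} gives $E\le4C_0H/\sqrt T$, that is,
\[
E^2\le16C_0^2\left(\frac{r^2}{T}+\frac{2r}{\sqrt T}E\right).
\]
Hence $E\le C_1r/\sqrt T$ and $H\le C_2r$, with constants independent of $T$. It follows that $|\bar u-x|\le C_3r/\sqrt T$. For $T_0=\max(1,4C_3^2)$, this is at most $r/2$.

Run $J=\lceil\log_2(1/\varepsilon)\rceil$ stages with $r=1,\frac12,\frac14,\dots$. Start the first at $0$, and each later one at the previous output. The final error is at most $\varepsilon$, and the number of steps is $d=JN\le C\|A\|^{1/\gamma}\log(1/\varepsilon)$.

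\emph{Spectral product.} Suppose that $\ell$ steps have been taken in total, of which $t$ belong to the current stage. Let $\bar u_t$ be the average of $u_0,\dots,u_{t-1}$ in this stage. The layer stores
\[
\Big(\sqrt{\alpha(d-\ell)}\;y,\quad\sqrt{1-t/N}\;z_t,\quad\sqrt{t/N}\;\bar u_t\Big),
\]
where blocks with coefficient zero are omitted. By convexity, $(t+1)|\bar u_{t+1}|^2\le t|\bar u_t|^2+|u_t|^2$. For arbitrary values of the three blocks, Lemma \ref{lem:step} therefore gives
\[
\Big(1-\frac{t+1}N\Big)|z'_t|^2+\frac{t+1}N|\bar u_{t+1}|^2\le\Big(1-\frac tN\Big)|z_t|^2+\frac tN|\bar u_t|^2+\alpha|y|^2 .
\]
The squared norm of the first block decreases by exactly $\alpha|y|^2$. So the linear map between consecutive layers is a contraction.

The activation acts on the second block with a rescaled threshold, and is the identity on the other blocks. At the end of a stage, the third block has coefficient $1$ and becomes the second block of the next stage. The only remaining factor is the input scaling $y\mapsto\sqrt{\alpha d}\,y$, which we absorb into $W_1$. Hence $\Pi\le\sqrt{\alpha d}=\sqrt{JT}\le C\sqrt{\log(1/\varepsilon)}$.\qed

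\subsection*{Proof of Corollary \ref{cor:learn}}

The networks just constructed have no biases. Their layer sizes and activations depend only on $m,n,k,\varepsilon$ and $\|A\|$, and $\|A\Psi\|=\|A\|$. Apply Theorem \ref{thm:accurate} to $A\Psi$ and multiply the output layer by $\Psi$. The result belongs to $\mathcal H$, and by \eqref{eq:stable} its loss is always at most $\varepsilon+\Pi_0\eta$. The empirical loss of $\widehat\Xi$ obeys the same bound.

All activations fix $0$, and $|y|\le3$. Every network in $\mathcal H$ therefore has loss at most $4\Pi_0$. Cover the unit spectral balls containing $W_1/\Pi_0,W_2,\dots,W_{d+1}$ at radius $1/((d+1)M)$. By the volume bound, the resulting subset of $\mathcal H$ has at most $(3(d+1)M)^{9n^2(d+1)}$ elements. Replacing the matrices one at a time by their neighbours in the cover changes the output by at most $3\Pi_0/M$. Hoeffding's inequality and a union bound over the cover give the claim.\qed

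\subsection*{Proof of Proposition \ref{prop:frob}}

Pass to the signal $\xi=\chi/\sqrt n$ as at the start of the proof of Theorem \ref{thm:gain}. This preserves the product of Frobenius norms. Let $\bar h$ be $h_d$ minus its value at the input $y=0$. Bessel's inequality gives $\|\E\,\xi\bar h^T\|_F\le\nE{\bar h}/\sqrt n$. The Lipschitz property gives
\[
\nE{\bar h}\le\frac{\|W_1A\|_F}{\sqrt n}\prod_{\ell=2}^d\|W_\ell\| .
\]
Hence $\E\langle\xi,\Xi(A\xi)\rangle\le n^{-1}\|A\|\prod_\ell\|W_\ell\|_F$. Finally, $\err(\Xi)\ge\E\langle\xi,\xi-\Xi(A\xi)\rangle$ and $\E|\xi|^2=1$.\qed

\end{document}
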